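# The Asymptotic Integrality Gap of Conic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Gomory's asymptotic theorem, the integrality gap of a rational integer linear program becomes periodic for large right-hand sides. We prove a counterpart for mixed-integer programs over semialgebraic cones, including the second-order and semidefinite cones. Suppose that the cone and the data are given by algebraic numbers, and that the continuous relaxation is strictly feasible and has a finite value. If the right-hand side is multiplied by a positive integer $t$, then the gap is $t^{-\alpha(t)+o(1)}$ outside a set of density zero, and the upper bound holds without exceptions. The exponent $\alpha(t)$ is periodic, is rational or infinite, and can be computed from a min–max formula. The same asymptotics hold for almost all real data. A special case with two integer variables implies Roth's theorem.

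## 1 Introduction

A basic question about any dual bound is how far it lies from the optimal value. Morán, Dey and Vielma [12] showed that the subadditive dual of a conic mixed-integer program is strong under a mixed-integer strict feasibility condition, and Kocuk and Morán [10] weakened that condition. The linear functions feasible for this dual give the bound of the continuous relaxation. The integrality gap therefore measures what nonlinear dual functions contribute. We study the gap $\Delta(t)$ at the right-hand side $tb$, as $t\to\infty$.

For rational linear problems this behavior is classical. The gap of a feasible problem is bounded independently of the right-hand side [5]. In the pure integer case it is eventually periodic when the optimal basis is nondegenerate [7], and finitely many subadditive functions serve all right-hand sides [14].

Much less is known for cones. The closing remarks of [12] use a parabola to explain why a finite list of dual functions should not be expected. Kocuk and Morán [11] give conditions for the gap to be finite, and upper bounds for some classes of sets. For Euclidean balls, the work of Bárány and Larman [2] identifies the scale $t^{-(n-1)/(n+1)}$. To our knowledge, the order of $\Delta(t)$ has not been determined for general second-order cone or semidefinite programs.

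We determine this order, up to a factor $t^{o(1)}$ and outside a sparse set of $t$, for every strictly feasible semialgebraic problem with algebraic data and a finite relaxation value. Two features of the linear theory survive: the exponent is periodic, and it is governed by a finite list of integer projections that does not depend on $t$.

Several ideas come from earlier work. Volumes of lattice projections were used by Kannan and Lovász [8]. Slopes of rational subspaces were combined with Schmidt's subspace theorem by Faltings and Wüstholz [6]. Our passage from algebraic to almost all data follows the method of Breuillard and de Saxcé [4]; see also [1].

Section 2 gives the definitions and the main results. The proof needs three ingredients, which are developed in Section 3: (i) a description of the near-optimal sets as boxes with fixed axes, (ii) two Diophantine estimates for these boxes, and (iii) a counting lemma. Section 4 treats algebraic data and Section 5 treats generic data. Section 6 contains examples and remarks.

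## 2 Notation, definitions and main results

Let $\mathbb A$ be the field of real algebraic numbers. A set is *$\mathbb A$-semialgebraic* if it is a finite Boolean combination of polynomial inequalities with coefficients in $\mathbb A$. Throughout, $K\subseteq\mathbb R^m$ is a closed convex $\mathbb A$-semialgebraic cone. Any product of orthants, Lorentz cones and positive semidefinite cones qualifies.

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, and let the first $k\ge1$ variables be integer. Put $P(u)=\{x: Ax-u\in K\}$ and

$$f(u)=\inf\{c^Tx: x\in P(u)\cap(\mathbb Z^k\times\mathbb R^{n-k})\},\qquad f_R(u)=\inf\{c^Tx:x\in P(u)\}.$$

We always assume that $f_R(b)$ is finite. For $t=1,2,\dots$ let

$$\Delta(t)=f(tb)-tf_R(b)\in[0,\infty].$$

To eliminate the continuous variables, define for $x\in\mathbb R^k$

$$\varphi(x)=\inf\{c^T(x,y):(x,y)\in P(b)\}-f_R(b),\qquad C_\varepsilon=\{x:\varphi(x)\le\varepsilon\}.$$

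The function $\varphi:\mathbb R^k\to[0,\infty]$ is convex and semialgebraic, with infimum $0$. Since $P(tb)=tP(b)$,

$$\Delta(t)=t\inf_{z\in\mathbb Z^k}\varphi(z/t).\tag{1}$$

**Definition 1 (Admissible flat).** A *rational flat* is the affine hull of a nonempty subset of $\mathbb Q^k$. A rational flat $S$ is *admissible* if $C_\varepsilon\cap S$ has nonempty interior relative to $S$ for every $\varepsilon>0$.

**Definition 2 (Slope).** The *slope* of an admissible flat $S$ is

$$\gamma(S)=\max_\Pi\ \lim_{\varepsilon\to0^+}\frac{\log\operatorname{vol}_j\Pi(C_\varepsilon\cap S)}{j\log\varepsilon}.$$

The maximum is over all $j\ge1$ and $\Pi\in\mathbb Z^{j\times k}$ such that $\Pi S=\mathbb R^j$ and $\Pi(C_1\cap S)$ is bounded. If there is no such $\Pi$, then $\gamma(S)=0$.

Section 3.1 shows that $\gamma(S)$ is a well-defined rational number in $[0,1]$. Let $\mathcal T$ be the set of $t$ such that $tS\cap\mathbb Z^k\neq\emptyset$ for some admissible $S$. For $t\in\mathcal T$ put

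$$\gamma(t)=\inf\{\gamma(S): S\text{ admissible},\ tS\cap\mathbb Z^k\ne\emptyset\},\qquad \alpha(t)=\frac1{\gamma(t)}-1 .$$

We use the conventions $1/0=\infty$ and $t^{-\infty}=0$.

**Theorem 1 (Order of the gap).** *Let $A,b,c$ have entries in $\mathbb A$, and let $f_R(b)$ be finite.*

1. *The set $\mathcal T$ is empty or consists of the multiples of one integer. It contains every $t$ if $P(b)$ has an interior point. There is $\kappa>0$ such that $\Delta(t)\ge\kappa t$ for all $t\notin\mathcal T$.*
2. *The function $\alpha$ is periodic on $\mathcal T$, with values in $\mathbb Q_{\ge0}\cup\{\infty\}$.*
3. *For every $\eta>0$, we have $\Delta(t)\le t^{-\alpha(t)+\eta}$ for all sufficiently large $t\in\mathcal T$.*
4. *For every $\eta>0$ there is $\rho>0$ such that $\Delta(t)\ge t^{-\alpha(t)-\eta}$ for all but $O(T^{1-\rho})$ elements $t\le T$ of $\mathcal T$.*

*Moreover, $\mathcal T$ and $\alpha$ can be computed from the data and a description of $K$.*

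### 2.1 Generic data

Theorem 1 fails for some real data (Example 3), but such data are rare.

**Theorem 2 (Generic data).** *Fix any subset of the entries of $A,b,c$ at values in $\mathbb A$. For almost every choice of the other entries for which $f_R(b)$ is finite, statements 1–4 of Theorem 1 hold.*

Varying $b$ gives an analogue of the decomposition of right-hand sides by optimal bases.

**Corollary 1 (Generic right-hand side).** *Let $A,c$ have entries in $\mathbb A$. Consider the set of $b$ for which $P(b)$ has an interior point and $f_R(b)$ is finite. Up to a null set, it is a finite union of open semialgebraic sets $U_i$, and there are constants $\alpha_i$ such that for almost every $b\in U_i$ we have $\alpha(t)=\alpha_i$ for all $t$.*

Varying $c$ gives an explicit exponent. Let $h(c)=\inf\{c^Tx:x\in P(b)\}$. Up to a null set, the domain of $h$ is a finite union of connected open semialgebraic *cells* $U$, on which $h$ is analytic and $\nabla^2h$ has constant rank. For $c\in U$ the relaxation has the unique optimal solution $x(c)=\nabla h(c)$. Let $x_I(c)$ denote its first $k$ coordinates, and put

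$$\theta=\theta(U)=\min\Big\{\frac{\dim \Pi x_I(U)}{j}: j\ge1,\ \Pi\in\mathbb Z^{j\times k}\text{ of rank }j\Big\}.$$

**Corollary 2 (Generic objective).** *Let $A,b$ have entries in $\mathbb A$, let $P(b)$ have an interior point, and let $U$ be a cell.*

1. *If $\theta>0$, then for almost every $c\in U$ there is a set of $t$ of density one along which*
$$\Delta(t)=t^{-\frac{\theta}{2-\theta}+o(1)}\qquad\text{and}\qquad |x_t-t\,x(c)|=t^{\frac{1-\theta}{2-\theta}+o(1)}.$$
*Here $x_t$ is any optimal mixed-integer solution for the right-hand side $tb$.*
2. *If $\theta=0$, then some nonzero integer linear form has a constant value $\tau$ on $x_I(U)$. For every $c\in U$ there is $\kappa>0$ with $\Delta(t)\ge\kappa\operatorname{dist}(t\tau,\mathbb Z)$ for all $t$.*

Polyhedra have $\theta=0$. An ellipsoid with $k=n$ has $\theta=(n-1)/n$, which gives the exponent $(n-1)/(n+1)$.

We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on the instance and on fixed auxiliary choices, but not on $t$, $T$, $\varepsilon$ or the varying vectors. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. The following facts from [3] are used freely:

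- quantifier elimination and semialgebraic choice;
- semialgebraic functions are analytic outside a set of lower dimension;
- a nonempty $\mathbb A$-semialgebraic set has a point with coordinates in $\mathbb A$;
- a positive semialgebraic function of $\varepsilon$ is $\asymp\varepsilon^a$ near $0$, for a rational $a$.

## 3 Preliminary results

Fix an admissible flat $S$ of dimension $d\ge1$. After a unimodular change of variables, $S=\mathbb R^d\times\{x^0\}$ with $x^0$ rational. Hence $tS$ contains integer points exactly when $t$ is a multiple of the common denominator $q(S)$ of $x^0$. This defines $q(S)$ for $d=0$ as well.

When working inside $S$, we identify it with $\mathbb R^d$ and write $C_\varepsilon$ for $C_\varepsilon\cap S$. If $q(S)$ divides $t$, the integer points of $tS$ become $\mathbb Z^d$.

### 3.1 The shape of the near-optimal sets

Let $N_\varepsilon(w)=\sup\{w^T(x-x'):x,x'\in C_\varepsilon\}$ be the width of $C_\varepsilon$ in the direction $w$. It is positive for $w\neq0$. For $0<\varepsilon<\varepsilon'$,

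$$N_\varepsilon\le N_{\varepsilon'}\le(\varepsilon'/\varepsilon)N_\varepsilon.\tag{2}$$

Indeed, if $0<\lambda<\varepsilon/\varepsilon'$ and $\varphi(x)$ is small enough, then $(1-\lambda)x+\lambda C_{\varepsilon'}\subseteq C_\varepsilon$.

For $a\geq0$ define the subspace $V_a=\{w:N_\varepsilon(w)=O(\varepsilon^a)\text{ as }\varepsilon\to0\}$. Thus $V_0$ consists of the directions of finite width. By (2), each nonzero $w\in V_0$ satisfies $N_\varepsilon(w)\asymp\varepsilon^a$ for a rational $a\in[0,1]$, which we call its *order*.

A basis of a subspace $W\subseteq V_0$ is *adapted* if each $W\cap V_a$ is spanned by the basis vectors that it contains. Adapted bases exist because the $V_a$ are nested. If the data are algebraic and $W$ is rational, then the spaces $W\cap V_a$ are $\mathbb A$-semialgebraic, so an adapted basis can be chosen over $\mathbb A$.

**Lemma 1 (Fixed axes).** *Let $e_1,\dots,e_j$ be an adapted basis of $W\subseteq V_0$, with orders $a_1,\dots,a_j$. Then, for $v\in\mathbb R^j$ and $0<\varepsilon\le1$,*

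$$N_\varepsilon\Big(\sum_i v_ie_i\Big)\asymp\max_i\varepsilon^{a_i}|v_i|.$$

*Proof.* Put $\tilde N_\varepsilon(v)=N_\varepsilon(\sum_i v_i\varepsilon^{-a_i}e_i)$. By the triangle inequality, $\tilde N_\varepsilon(v)\lesssim|v|$. A bounded semialgebraic function of $\varepsilon$ has a limit at $0$. The norms $\tilde N_\varepsilon$ are equicontinuous, so they converge uniformly on the unit sphere to a seminorm. In view of (2), it suffices to show that its kernel $Z$ is trivial.

Let $J=\operatorname{diag}(2^{-a_i})$. Then

$$\tilde N_{\varepsilon/2}(Jv)=N_{\varepsilon/2}\Big(\sum_i v_i\varepsilon^{-a_i}e_i\Big)\le\tilde N_\varepsilon(v),$$

so $JZ\subseteq Z$. If $Z\ne\{0\}$, it contains an eigenvector $v$ of $J$. All $e_i$ with $v_i\neq0$ then have the same order $a$. Because the basis is adapted, $\sum_i v_ie_i$ has order exactly $a$. Hence $\tilde N_\varepsilon(v)\asymp1$, which contradicts $v\in Z$. ∎

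For a nonzero rational subspace $W\subseteq V_0$ of dimension $j$, define

$$a(W)=\sum_i a_i=\int_0^1\dim(W\cap V_a)\,da,\qquad \gamma_W=\max_{W'}\frac{a(W')}{\dim W'},$$

where $W'$ ranges over the nonzero rational subspaces of $W$. Only finitely many orders occur, so the maximum exists.

Let the rows of $\Pi$ be a basis of $W\cap\mathbb Z^d$, and use this basis to identify $W$ with $\mathbb R^j$. Then $N_\varepsilon$ is the support function of $\Pi C_\varepsilon-\Pi C_\varepsilon$. The closure of this set is the unit ball of the dual norm $\|\cdot\|_\varepsilon$, and Lemma 1 gives

$$\|u\|_\varepsilon\asymp\max_i\varepsilon^{-a_i}|e_i^Tu|.\tag{3}$$

A convex body and its difference body have comparable volumes, so $\operatorname{vol}_j\Pi C_\varepsilon\asymp\varepsilon^{a(W)}$. This justifies Definition 2. It also shows that $\gamma(S)$ is the maximum of $a(W)/\dim W$ over the nonzero rational $W\subseteq V_0$, if there are any.

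We attach two more objects to $W$:

$$F=\bigcap_{\varepsilon>0}\operatorname{cl}(\Pi C_\varepsilon),\qquad E=\{u: e_i^Tu=0\text{ whenever }a_i>0\}.$$

The set $F$ is nonempty and compact. By (3), $E$ consists of the vectors whose norm stays bounded as $\varepsilon\to0$. In particular, $\xi+E$ is the same for all $\xi\in F$. For $\xi\in F$ we have

$$z/t\in C_\varepsilon\quad\Longrightarrow\quad\|\Pi z-t\xi\|_\varepsilon\le t.\tag{4}$$

### 3.2 Two Diophantine estimates

**Definition 3 (Regular instance).** The instance is *regular* if the following hold for every admissible $S$ and every nonzero rational $W\subseteq V_0$.

- **(D1)** For every $\eta>0$ and all sufficiently small $\varepsilon$, each nonzero $w\in W\cap\mathbb Z^d$ satisfies $N_\varepsilon(w)\ge\varepsilon^{\gamma_W+\eta}$.
- **(D2)** There are $\xi\in F$ and $D>0$ such that, for $y\in\mathbb Z^j$ and integers $s\geq1$, the number $\operatorname{dist}(y-s\xi,E)$ is either zero or $\gtrsim(|y|+s)^{-D}$.

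**Theorem 3 (Subspace theorem [13]).** *Let $\ell_1,\dots,\ell_j$ be linearly independent linear forms in $j\ge2$ variables with algebraic coefficients, and let $\eta>0$. The nonzero $w\in\mathbb Z^j$ with $\prod_i|\ell_i(w)|\le|w|^{-\eta}$ lie in finitely many proper rational subspaces.*

We also use Liouville's inequality. For a linear form $\ell$ with algebraic coefficients there is $D$ such that, at integer vectors $w$, either $\ell(w)=0$ or $|\ell(w)|\gtrsim|w|^{-D}$.

**Proposition 1.** *Every instance with data in $\mathbb A$ is regular.*

*Proof.* For (D2), choose $\xi$ and the $e_i$ over $\mathbb A$, and apply Liouville's inequality to the forms $(y,s)\mapsto e_i^T(y-s\xi)$.

Suppose that (D1) fails. Then there are $\varepsilon_\nu\to0$ and nonzero $w_\nu\in W\cap\mathbb Z^d$ with $N_{\varepsilon_\nu}(w_\nu)<\varepsilon_\nu^{\gamma_W+\eta}$. Let $W'\subseteq W$ be a rational subspace of least dimension that contains $w_\nu$ for infinitely many $\nu$, and keep only those $\nu$.

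Take an adapted basis of $W'$ over $\mathbb A$, with orders $a_i$ and coordinate forms $\ell_i$. Lemma 1 gives $|\ell_i(w_\nu)|\lesssim\varepsilon_\nu^{\gamma_W+\eta-a_i}$. Since $a(W')\le\gamma_W\dim W'$, we obtain

$$|w_\nu|\lesssim\varepsilon_\nu^{-1},\qquad\prod_i|\ell_i(w_\nu)|\lesssim\varepsilon_\nu^{\eta\dim W'}.$$

If $\dim W'=1$, this is impossible because $|\ell_1(w_\nu)|\gtrsim1$. Otherwise the product is at most $|w_\nu|^{-\eta}$ for large $\nu$. Theorem 3, applied to the lattice $W'\cap\mathbb Z^d$, then contradicts the minimality of $W'$. ∎

### 3.3 A counting lemma

The next lemma adapts to arbitrary norms a classical argument of Vinogradov on the multiples of a real number.

**Lemma 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^j$, let $\xi\in\mathbb R^j$, $M>0$ and $T,Q\ge1$. Assume that*

*(i) $\|y\|\ge6MQ$ for all nonzero $y\in\mathbb Z^j$;*

*(ii) $\|y-s\xi\|\ge MQ/T$ for all $y\in\mathbb Z^j$ and all integers $1\le s\le Q$.*

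*Then at most $1+6T/Q$ integers $t\in[T,2T]$ satisfy $\|y-t\xi\|\le M$ for some $y\in\mathbb Z^j$.*

*Proof.* Call these integers *marked*. We may assume that there are at least two. Let $s$ be the smallest positive difference of two of them. If $s>Q$ the bound is clear, so let $s\le Q$. By subtraction and (ii), there is $u\in\mathbb Z^j-s\xi$ with $MQ/T\le\|u\|\le2M$.

Put $\Lambda=3MQ/\|u\|$, and suppose that two marked integers differ by $r\le\Lambda$. There is $u'\in\mathbb Z^j-r\xi$ with $\|u'\|\le2M$. The vector $su'-ru$ is integral and has norm at most $5MQ$, so it vanishes by (i). Therefore $r\le2Ms/\|u\|$.

Marked integers are at least $s$ apart. Hence an interval of length $\Lambda$ contains at most $1+2M/\|u\|\le4M/\|u\|$ of them. Their total number is at most

$$\Big(\frac T\Lambda+1\Big)\frac{4M}{\|u\|}=\frac{4T}{3Q}+\frac{4M}{\|u\|}\le\frac{6T}Q.\qquad∎$$

## 4 The order of the gap

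We prove statements 1–4 of Theorem 1 for every regular instance. By Proposition 1, this covers algebraic data.

### 4.1 Upper bound

The flatness theorem [8] states that a convex body in $\mathbb R^d$ without integer points has width at most a constant, depending only on $d$, in some nonzero integer direction. It extends to every convex set with nonempty interior. To see this, exhaust the interior by increasing convex bodies that contain a fixed ball. Their flat directions are bounded, so one direction occurs infinitely often.

**Proposition 2.** *Let the instance be regular, let $S$ be admissible, and let $t$ run over the multiples of $q(S)$. If $\gamma(S)=0$, then $\Delta(t)=0$ for large $t$. If $\gamma(S)>0$ and $0<\sigma<1/\gamma(S)$, then $\Delta(t)\le t^{1-\sigma}$ for large $t$.*

*Proof.* If $S$ is a point, the claim follows from (1). Otherwise let $W$ be the span of $V_0\cap\mathbb Z^d$. Integer directions outside $W$ have infinite width.

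If $\gamma(S)=0$, then all orders in $W$ are zero. By Lemma 1, the width of $tC_\varepsilon$ in every nonzero integer direction is $\gtrsim t$, uniformly in $\varepsilon$. For large $t$, every set $tC_\varepsilon$ therefore contains an integer point, and $\Delta(t)=0$.

If $\gamma(S)>0$, then $\gamma_W=\gamma(S)$. Take $\varepsilon=t^{-\sigma}$. By (D1), these widths are at least $t^{1-\sigma(\gamma(S)+\eta)}$, which tends to infinity for small $\eta$. So $tC_\varepsilon$ contains an integer point, and (1) gives the claim. ∎

### 4.2 Lower bound

We next show that, for most $t$, any substantially better solution lies in one fixed smaller flat.

**Proposition 3.** *Let the instance be regular, and let $S$ be admissible with $\gamma=\gamma(S)>0$. There is a set $S'\subsetneq S$, either empty or a rational flat, with the following property. For every $\sigma>1/\gamma$ there is $\rho>0$ such that only $O(T^{1-\rho})$ integers $t\le T$ admit $z\in\mathbb Z^k$ with*

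$$z/t\in S\setminus S'\quad\text{and}\quad\varphi(z/t)\le t^{-\sigma}.$$

*Proof.* Choose a rational $W\subseteq V_0$ of dimension $j\ge1$ with $a(W)=j\gamma$. Then $\gamma_W=\gamma$. Let $\Pi,\xi,E$ be as in Section 3.

By Lemma 1 and Minkowski's second theorem, the successive minima of $N_\varepsilon$ on $W\cap\mathbb Z^d$ have product $\lesssim\varepsilon^{j\gamma}$. By (D1), the first is at least $\varepsilon^{\gamma+o(1)}$. Hence the last is at most $\varepsilon^{\gamma-o(1)}$. A nonzero $y\in\mathbb Z^j$ has a nonzero integer inner product with one of $j$ independent vectors attaining these minima. Consequently, for every $\eta>0$ and all small $\varepsilon$,

$$\|y\|_\varepsilon\ge\varepsilon^{-\gamma+\eta}\qquad\text{for all }y\in\mathbb Z^j\setminus\{0\}.\tag{5}$$

By a dyadic decomposition, it suffices to count $t\in[T,2T]$ for large $T$. Put $\varepsilon=T^{-\sigma}$, $M=2T$ and $Q=T^\rho$, with $\rho>0$ small. If $z/t\in S$ and $\varphi(z/t)\le t^{-\sigma}$, then $\|\Pi z-t\xi\|_\varepsilon\le M$ by (4). Since $\sigma\gamma>1$, inequality (5) gives hypothesis (i) of Lemma 2.

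*Case 1: $\xi+E$ contains a rational point $\zeta$.* Put $S'=\{x\in S:\Pi x=\zeta\}$, and let $r$ be a common denominator of $\zeta$. Since $\|\xi-\zeta\|_\varepsilon\lesssim1$, the integer vector $r(\Pi z-t\zeta)$ has norm $\lesssim T$. By (i) it vanishes for large $T$. Thus $z/t\in S'$, and there are only finitely many exceptional $t$.

*Case 2: $\xi+E$ contains no rational point.* Put $S'=\emptyset$. By Lemma 2, it remains to check that $\|y-s\xi\|_\varepsilon\ge2Q$ for $y\in\mathbb Z^j$ and $1\le s\le Q$.

Suppose that this fails for some $y,s$. Since $\|\cdot\|_\varepsilon\gtrsim|\cdot|$, we have $|y|\lesssim Q$. Let $a_0$ be the smallest positive order in $W$. Then (3) and (D2) give

$$\|y-s\xi\|_\varepsilon\gtrsim\varepsilon^{-a_0}\operatorname{dist}(y-s\xi,E)\gtrsim T^{\sigma a_0}Q^{-D}.$$

For $(D+1)\rho<\sigma a_0$ and large $T$, this is a contradiction. ∎

### 4.3 Proof of Theorem 1

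If $S$ is a rational flat or is empty, let $S^\circ$ be the affine hull of the rational points of $S$ at which $\varphi$ is finite. Then

$$S^\circ\text{ is admissible}\iff\inf_{S^\circ}\varphi=0.\tag{6}$$

For the nontrivial implication, $S^\circ$ contains a simplex of full dimension on which $\varphi$ is bounded. Shrinking it towards a point where $\varphi$ is small places it inside $C_\varepsilon$.

*Statement 1.* Put $S_0=(\mathbb R^k)^\circ$. It contains every admissible flat, and every point $z/t$ at which $\varphi$ is finite. If $S_0$ is not admissible, then (1) and (6) give $\mathcal T=\emptyset$ and $\Delta(t)\ge\kappa t$. If $S_0$ is admissible, then $\mathcal T$ consists of the multiples of $q(S_0)$, and $\Delta=\infty$ outside $\mathcal T$. If $P(b)$ has an interior point, then $S_0=\mathbb R^k$, which is admissible by (6).

*Statements 2–4.* Assume that $S_0$ is admissible. Given an admissible $S_i$ with $\gamma(S_i)>0$, put $S_{i+1}=(S_i')^\circ$, where $S_i'$ comes from Proposition 3. Stop at the first index $l$ for which $\gamma(S_l)=0$ or $S_{l+1}$ is not admissible. This gives admissible flats

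$$S_0\supsetneq S_1\supsetneq\dots\supsetneq S_l,\qquad l\le k,$$

and each $q(S_i)$ divides the next. For $t\in\mathcal T$, let $i(t)\le l$ be the last index with $q(S_{i(t)})\mid t$, and put

$$\gamma^*(t)=\min_{i\le i(t)}\gamma(S_i).$$

This function has rational values and period $q(S_l)$. Proposition 2 gives statement 3 with $\gamma^*$ in place of $\gamma$.

For the lower bound, fix a residue class on which $\gamma^*>0$, and let $\sigma=1/\gamma^*+\eta$. Discard the exceptional $t$ of Proposition 3 for $S_0,\dots,S_{i(t)}$. If $\Delta(t)<t^{1-\sigma}$ for a remaining $t$, then $\varphi(z/t)<t^{-\sigma}$ for some $z\in\mathbb Z^k$. The point $z/t$ lies in $S_0$, and hence successively in $S_1,\dots,S_{i(t)+1}$.

If $i(t)<l$, this contradicts the definition of $i(t)$. If $i(t)=l$, then $S_{l+1}$ is not admissible, and (6) gives a contradiction for large $t$. This proves statement 4 with $\gamma^*$ in place of $\gamma$.

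It remains to show that $\gamma^*=\gamma$. Clearly $\gamma\le\gamma^*$. Suppose that $S$ is admissible, $q(S)\mid t_0$ and $\gamma(S)<\gamma^*(t_0)$. On the progression $t\equiv t_0$ modulo $q(S)q(S_l)$, Proposition 2 for $S$ contradicts the lower bound just proved.

*Computability.* Let the data be algebraic. We show that each step of the chain is effective.

To find $S^\circ$, alternately take the affine hull of the part of the current flat where $\varphi<\infty$, and the affine hull of the rational points of the result. Stop when nothing changes. These operations need only quantifier elimination and linear algebra over $\mathbb Q$. The same is true of testing (6), finding $V_0$, $\xi$ and $E$, and deciding between the cases of Proposition 3.

To find the spaces $V_a$, enumerate bases of $V_0$ over $\mathbb A$ and rational exponents until the conclusion of Lemma 1 holds. That conclusion is a first-order sentence.

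Finally we must maximize $a(W)/\dim W$ over the rational subspaces of $W_0=\operatorname{span}(V_0\cap\mathbb Z^d)$. We use a standard descent argument (compare [1, 6]). For a subspace $W$ of $W_0$ over $\overline{\mathbb Q}$, let $\bar a(W)$ be the average of $\int_0^1\dim(W\cap gV_a)\,da$ over the finitely many Galois conjugates $(gV_a)_a$ of the filtration. For rational $W$ this equals $a(W)$. Moreover,

$$\bar a(W+W')+\bar a(W\cap W')\ge\bar a(W)+\bar a(W').$$

So the sum of two maximizers of $\bar a/\dim$ is a maximizer. The largest maximizer is therefore Galois invariant, and hence rational. The maximum over $\overline{\mathbb Q}$ is computable by quantifier elimination, since only finitely many patterns of dimensions occur. A rational subspace attaining it is then found by enumeration. ∎

## 5 Generic data

### 5.1 Proof of Theorem 2

Let $\lambda_1(G)$ denote the length of a shortest nonzero vector of the lattice $G\mathbb Z^j$.

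**Theorem 4 ([9, Proposition 3.4 and Theorem 5.2]).** *Let $U\subseteq\mathbb R^N$ be open and connected, and let $f_1,\dots,f_r:U\to\mathbb R$ and $L:U\to GL_j(\mathbb R)$ be analytic. Each point of $U$ is the center of a ball $B$ for which there are $C,\mu>0$ such that, for $0<\delta<1$:*

*(a) every linear combination $f$ of the $f_i$ satisfies $\operatorname{vol}\{p\in B:|f(p)|<\delta\sup_B|f|\}\le C\delta^\mu$;*

*(b) all $G\in GL_j(\mathbb R)$ and $p_0\in B$ satisfy $\operatorname{vol}\{p\in B:\lambda_1(GL(p))<\delta\lambda_1(GL(p_0))\}\le C\delta^\mu$.*

To obtain (b) in this form, scale $G$ so that $\lambda_1(GL(p_0))=1$. Minkowski's theorem then bounds the covolumes of all sublattices at $p_0$ from below. The Plücker coordinates of these sublattices are linear combinations of minors of $L(p)$, so Proposition 3.4 of [9] applies to them. These are the two hypotheses of Theorem 5.2 of [9].

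Call $p\in U$ *generic* for $f_1,\dots,f_r$ if every rational linear combination of the $f_i$ that vanishes at $p$ vanishes on $U$. Almost every $p$ is generic.

**Lemma 3.** *If the analytic functions $f_i$ are $\mathbb A$-semialgebraic, then the generic points with coordinates in $\mathbb A$ are dense in $U$.*

*Proof.* The $f_i$ generate a finite field extension of $\mathbb Q(p_1,\dots,p_N)$. After multiplying them by a common nonzero polynomial, we may assume that they are integral over $\mathbb Q[p]$.

Let $f\neq0$ be a rational combination of the $f_i$. Its characteristic polynomial in this extension has coefficients in $\mathbb Q[p]$. The constant term is nonzero and vanishes wherever $f$ does. Up to sign, this term is the determinant of a rational combination of fixed matrices over $\mathbb Q(p)$. Its degree is therefore less than some integer $D\geq2$ independent of $f$.

Let $\omega=2^{1/D^N}$, which has degree $D^N$. No nonzero rational polynomial of degree less than $D$ vanishes at $(\omega,\omega^D,\dots,\omega^{D^{N-1}})$. The same holds at every rational translate of this point, so the translates that lie in $U$ are generic. ∎

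*Proof of Theorem 2.* Let $p\in\mathbb R^N$ collect the free entries. By Section 4, it suffices to prove regularity for almost every $p$. There are countably many pairs $(S,W)$, so we fix one. The set of $p$ for which $f_R(b)$ is finite, $S$ is admissible and $W\subseteq V_0$ is $\mathbb A$-semialgebraic.

For each $p$ and $w\in V_0$, the function $\varepsilon\mapsto N_\varepsilon(w)$ satisfies a nonzero polynomial equation whose degree is bounded independently of $p$ and $w$. Thus only finitely many orders occur, and the spaces $V_a(p)$ form $\mathbb A$-semialgebraic families.

Up to a null set, we may therefore split the parameter set into finitely many connected open sets $U$ with the following properties. On $U$ there are an adapted basis $e_i(p)$ of $W$ with constant orders $a_i$, and a point $\xi(p)\in F$, all analytic and $\mathbb A$-semialgebraic in $p$.

Let $L(p)$ send a vector of $W=\mathbb R^j$ to its coordinates in this basis, and let $G_\varepsilon=\operatorname{diag}(\varepsilon^{a_i})$. For each fixed $p$, Lemma 1 gives $N_\varepsilon(w)\asymp|G_\varepsilon L(p)w|$. Let $f_1,\dots,f_r$ list the minors of $L$, the entries of the $e_i$, and the functions $e_i^T\xi$.

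Let $W'\subseteq W$ be rational, with integer basis matrix $Y$. Then $\dim(W'\cap V_a(p))$ is the nullity of the rows of $L(p)Y$ with $a_i<a$. By the Cauchy–Binet formula, it is the same at all generic $p$. Hence so is $\gamma_W$.

Take a ball $B$ from Theorem 4 and, by Lemma 3, a generic algebraic point $p_0\in B$. Proposition 1 gives $\lambda_1(G_\varepsilon L(p_0))\ge\varepsilon^{\gamma_W+\eta}$ for small $\varepsilon$. Apply Theorem 4(b) with $\varepsilon=2^{-\nu}$ and $\delta=\varepsilon^\eta$. By the Borel–Cantelli lemma, almost every $p\in B$ satisfies $\lambda_1(G_\varepsilon L(p))\ge\varepsilon^{\gamma_W+2\eta}$ for all large $\nu$. Since $\eta$ is arbitrary, (2) yields (D1) almost everywhere in $B$.

For $v\in\mathbb Z^r$ with $f_v=\sum_i v_if_i\not\equiv0$, genericity and Liouville's inequality give $|f_v(p_0)|\gtrsim|v|^{-D}$. By Theorem 4(a), the set where $|f_v|<|v|^{-D'}$ has measure $\lesssim|v|^{-\mu(D'-D)}$ in $B$. This is summable over $v$ for large $D'$. So for almost every $p\in B$, each $f_v(p)$ is zero or has absolute value $\gtrsim|v|^{-D'}$. Applied to $e_i^T(y-s\xi)$, this gives (D2).

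Countably many such balls cover $U$, which completes the proof. ∎

### 5.2 Proof of Corollary 1

Here $S_0=\mathbb R^k$. Up to a null set, split the right-hand sides into finitely many connected open semialgebraic sets on which all the spaces $V_a(b)$ have analytic bases. On each of them, $\dim(W\cap V_a(b))$ is almost everywhere constant for every rational $W$. Hence $\gamma(\mathbb R^k)$ is almost everywhere constant there. It suffices to show that for almost every $b$ the chain stops at $S_0$.

Fix a nonzero rational $W$ and a rational point $\zeta$. Let $X$ be the semialgebraic set of $b$ for which $W\subseteq V_0$, $a(W)>0$ and $\zeta\in\xi+E$.

Replacing $b$ by $b+Au$ translates $\varphi$ by the first $k$ coordinates $u_I$ of $u$. This preserves the widths and $E$, and moves $\xi$ by $\Pi u_I$. When $a(W)>0$, the subspace $E$ is proper. So for every $b$, the set of $u$ with $b+Au\in X$ is null. By Fubini's theorem, $X$ is null.

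There are countably many pairs $(W,\zeta)$. For almost every $b$, therefore, either $\gamma(\mathbb R^k)=0$ or Case 2 of Proposition 3 applies. In both cases the chain stops. ∎

### 5.3 Proof of Corollary 2

Fix $c\in U$ and put $H=\nabla^2h(c)$. We regard $\mathbb R^k$ as a coordinate subspace of $\mathbb R^n$.

**Lemma 4.** *Let $0<\varepsilon\le1$. If $x\in P(b)$ and $c^Tx\le h(c)+2\varepsilon$, then*

$$|w^T(x-x(c))|\lesssim\varepsilon|w|+\sqrt\varepsilon\,|Hw|\qquad\text{for all }w\in\mathbb R^n.$$

*Moreover, $N_\varepsilon(w)\asymp\varepsilon|w|+\sqrt\varepsilon|Hw|$ for $w\in\mathbb R^k$.*

*Proof.* Near $c$, the set $\{c':\nabla h(c')=x(c)\}$ is convex, because it consists of the objectives for which $x(c)$ is optimal. By the constant rank theorem, it is also a manifold with tangent space $\ker H$ at $c$. It thus contains a neighborhood of $c$ in $c+\ker H$.

The function $\psi(u)=h(c)+u^Tx(c)-h(c+u)$ and its gradient therefore vanish on $\ker H$ near $0$. It follows that $\psi(u)\lesssim|Hu|^2$ for small $u$. From $(c+u)^Tx\ge h(c+u)$ we get

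$$u^T(x-x(c))\ge-2\varepsilon-\psi(u).$$

Taking $u=\pm\kappa\min\{1/|w|,\sqrt\varepsilon/|Hw|\}\,w$, with a small constant $\kappa$, proves the first claim. It also gives the upper bound on $N_\varepsilon$.

For the lower bound, $N_\varepsilon(w)\gtrsim\varepsilon|w|$ by (2). Also, optimality of $x(c+u)$ for $c+u$ gives

$$c^Tx(c+u)\le h(c)+u^T\big(x(c)-x(c+u)\big)=h(c)+O(|u|^2).$$

If $Hw\ne0$, take $u=\kappa\sqrt\varepsilon\,Hw/|Hw|$. Then $x_I(c)$ and $x_I(c+u)$ lie in $C_\varepsilon$, and so $N_\varepsilon(w)\ge\kappa\sqrt\varepsilon|Hw|-O(\varepsilon|w|)$. The two lower bounds together give the claim. ∎

If $\theta=0$, some nonzero integer form $w$ is constant on $x_I(U)$, and then $Hw=0$. Lemma 4 gives $\operatorname{dist}(t\tau,\mathbb Z)\lesssim\Delta(t)$, which is statement 2.

Let $\theta>0$. By Lemma 4, a nonzero $w$ has order $1$ if $Hw=0$, and order $1/2$ otherwise. Thus $a(W)=\dim W-\frac12\operatorname{rank}(H|_W)$. For almost every $c$, this rank equals $\dim\Pi x_I(U)$ for all rational $W$. Hence $\gamma:=\gamma(\mathbb R^k)=1-\theta/2$.

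No nonzero integer form is constant on $x_I(U)$. So for almost every $c$, the point $x_I(c)$ lies in no rational hyperplane. The sets $C_\varepsilon$ shrink to this point, and therefore $\mathbb R^k$ is the only admissible flat. Theorem 2 now gives the order of $\Delta(t)$, with $\alpha=\theta/(2-\theta)$.

Put $\beta=(1-\theta)/(2-\theta)$. By Lemma 4, near-optimal sets are compact, so $x_t$ exists for large $t$, and

$$|x_t-tx(c)|\lesssim\sqrt{t\Delta(t)}\le t^{\beta+o(1)}.$$

For the lower bound, let $W$ attain $\theta$. Then $E=\{0\}$ and $\xi=\Pi x_I(c)$ is irrational. By (3), for a fixed subspace $Y$,

$$\|u\|_\varepsilon\asymp\varepsilon^{-1/2}|u|+\varepsilon^{-1}\operatorname{dist}(u,Y).$$

Fix a small $\eta>0$, and put $R=T^{\beta-\eta}$, $\delta=T^{-\alpha+\theta\eta/2}$ and $\varepsilon=(\delta/R)^2$. For $t\in[T,2T]$ let $u_t=\Pi(x_t)_I-t\xi$. For large $T$ we have $\Delta(t)\le\delta$, so (4) at the level $\delta/T$ gives $\operatorname{dist}(u_t,Y)\lesssim\delta$. If also $|x_t-tx(c)|\le t^{\beta-\eta}$, then $\|u_t\|_\varepsilon\le M$, where $M$ is a constant multiple of $R^2/\delta$.

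We apply Lemma 2 with $Q=T^\rho$ and $\rho$ small. Since $\theta\beta=(1-\theta)\alpha$,

$$\varepsilon^{-\gamma}/M\asymp R^{-\theta}\delta^{\theta-1}\ge T^{\theta\eta/2}.$$

So (5) gives hypothesis (i). By (D2), $\|y-s\xi\|_\varepsilon\gtrsim(R/\delta)Q^{-D}$ for $1\le s\le Q$. This gives (ii), because $R\le T^{1/2}$.

Thus $|x_t-tx(c)|\le t^{\beta-\eta}$ only on a set of density zero. A diagonal argument over $\eta\to0$ completes the proof. ∎

## 6 Remarks

The first example shows that every exponent allowed by Theorem 1 occurs, and that both the period and the exceptional set are needed.

**Example 1.** For rational $\nu\ge1$, the function $\varphi(x)=|x-\xi|^\nu$ is second-order cone representable, and $\Delta(t)=t^{1-\nu}\operatorname{dist}(t\xi,\mathbb Z)^\nu$. For $\xi=1/2$, we get $\alpha(t)=\nu-1$ for odd $t$ and $\alpha(t)=\infty$ for even $t$. For $\xi=\sqrt2$, we get $\alpha\equiv\nu-1$, but $\Delta(t)\asymp t^{1-2\nu}$ along the denominators of the convergents of $\sqrt2$.

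**Example 2.** Take the parabola $x_2\ge x_1^2$ of [12, Example 3], with both variables integer. Let $c=(-2\omega,1)$, where $\omega\in\mathbb A$ is irrational. The direction $c$ has order $1$, and every nonzero integer direction has order $1/2$. So $\gamma(\mathbb R^2)=3/4$, attained by $W=\mathbb R^2$. The optimum $(\omega,\omega^2)$ is irrational, so the chain stops at $\mathbb R^2$. Hence $\Delta(t)=t^{-1/3+o(1)}$ on a set of density one.

The next example explains why a deep Diophantine input is needed.

**Example 3.** Let $\omega$ be irrational and let $\varphi(x)=|x_2-\omega x_1|+(x_1-1)^2$. This is a second-order cone program with two integer variables, and again $\gamma(\mathbb R^2)=3/4$. Statement 3 would give $\Delta(t)\le t^{-1/3+o(1)}$.

Suppose that $\delta=|q\omega-p|\le q^{-1-\eta}$ for integers $p,q$ with $q$ large. Put $\varepsilon=(\delta/q)^2$. Every $x\in C_\varepsilon$ satisfies

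$$|qx_2-px_1-(q\omega-p)|\le q\varepsilon+\delta\sqrt\varepsilon=2\delta^2/q.$$

The interval $[q/(20\delta^2),\,q/(10\delta^2)]$ contains an integer $t$ with $\operatorname{dist}(t\delta,\mathbb Z)\ge1/4$. For this $t$, the set $tC_\varepsilon$ has no integer point. Hence

$$\Delta(t)\ge t\varepsilon\ge\frac1{20q}\gtrsim t^{-1/(3+2\eta)}.$$

For algebraic $\omega$, Theorem 1 therefore allows only finitely many such pairs $(p,q)$, which is Roth's theorem. For a Liouville number $\omega$, statement 3 is false.

Theorem 1 gives the gap only up to a factor $t^{o(1)}$, so it does not give a limit distribution. Although the exponents are computable, the thresholds in statements 3 and 4 depend on the subspace theorem and are ineffective. By Example 3, an effective form of statement 3 would give an effective form of Roth's theorem.
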